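\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheoremstyle{stmt}{3pt}{3pt}{\itshape}{}{\bfseries}{}{1em}{(\thmnumber{#2})}
\theoremstyle{stmt}
\newtheorem{stmt}{}[section]

\newcommand{\xhdr}[1]{\paragraph{\bf #1.}}
\newcommand{\rf}[1]{(\ref{#1})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{Affiliation Makes Summaries Linear: \\ Implications for Imputation, Autoencoders, \\ and Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent variable models and autoencoders explain a long vector of observations by a short summary. When the summary has $b$ bits and is decoded nonlinearly, a linear method may need about $2^b$ dimensions to match it, and any learner may need about $2^b$ examples. We ask whether this exponential cost persists when the observations are positively dependent in the likelihood-ratio sense, a property known as affiliation or total positivity. It does not. Our first result is that for every affiliated distribution, $O(b\,\varepsilon^{-9}\log(2b/\varepsilon))$ principal components match every $b$-bit summary to within mean squared error $\varepsilon$. The dependence on $b$ is optimal up to the logarithm. Our second result is a polynomial-time algorithm that, after training on just two entries per example, imputes a new vector to the same accuracy from a number of entries nearly linear in $b$. It applies to ferromagnetic Boltzmann machines of any depth, with no bounds on degrees, weights or external fields. If affiliation is weakened to positive association, the exponential cost returns. The proofs build on Kleinberg and Mullainathan's use of likelihood-ratio dominance to exclude Simpson's Paradox from simplified predictors.
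\end{abstract}

\section{Introduction}

A user of a recommendation service has opinions about $n$ items and reveals a few of them; we would like to predict the rest. The task is feasible when the user can be described by something much shorter than the full list of opinions. The description might be a latent type, the hidden layer of a Boltzmann machine \cite{smh}, or the code produced by an autoencoder. Suppose that it has $b$ bits. How much data and computation does it take to predict as well as someone who knows both the description and the rule for decoding it?

Existing theory offers two answers.
\begin{itemize}
\item {\em Linear decoding.} If ratings are close to linear functions of a few latent numbers, then the data has low rank, and efficient algorithms based on pairwise statistics succeed \cite{afkms,ks}.
\item {\em Arbitrary decoding.} With $K=2^b$ unrelated types and a large enough table of ratings, exhaustive search needs only $O(\log K)$ ratings per user for constant accuracy \cite{glmz}. The guarantees for spectral algorithms require a number polynomial in $K$, and hence exponential in $b$ \cite{chatterjee,xu}. Luo and Gao give evidence that a gap of this kind is inherent for efficient algorithms \cite{luogao}.
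\end{itemize}
This leaves the problem of finding a broad class of nonlinear models for which the exponential cost disappears. It has a practical counterpart, since linear recommenders are often hard to beat with deep ones \cite{dacrema,steck}.

Positive dependence is a natural candidate. Bresler, Koehler and Moitra showed that ferromagnetic restricted Boltzmann machines of bounded degree can be learned efficiently, and asked for provable algorithms for deeper ferromagnetic networks \cite{bkm}. But the cost of their algorithm and its successors \cite{bb,goel} is at least exponential in the degree or total weight at a unit. These quantities are very large when a few hidden units drive many visible ones.

\xhdr{The present work: Positive dependence as a source of linearity}
We settle the imputation problem for all {\em affiliated} distributions, a class that contains the visible layer of every ferromagnetic Boltzmann machine. Our starting point comes from another subject. In their study of simplicity and equity, Kleinberg and Mullainathan \cite{km} consider predictors that divide a population into cells and report the average in each. They show that likelihood-ratio dominance between two groups survives this kind of simplification. Splitting a cell by group therefore always moves its average in the same direction, whereas a mere difference in means allows the reversals of Simpson's Paradox.

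We let every item play the part of the group variable. Each revealed rating splits the cell of users who agree with what we have seen so far, and under affiliation the split moves all $n$ averages in the same direction. With no cancellation possible, the movement of the whole vector can be controlled through a single number, the user's overall mean rating. Together with a second use of the same condition, this forces the movements to stay near a fixed subspace of low dimension.

\xhdr{The present work: Summary of results}
Our first result says that, at any fixed accuracy, $O(b\log b)$ principal components reconstruct an affiliated vector as well as the best encoder and decoder using $b$ bits. To our knowledge, the best bound previously available for this class was the generic one, $2^b$. At least $\Omega(b)$ components are necessary.

Our second result turns this into a polynomial-time learner. At any fixed accuracy it asks a new user for $O(b\log b)$ random ratings. It can be trained either on $O(b\log b)$ complete vectors or on users who reveal two ratings each. For affiliated models with $K$ types, the number of ratings needed from a new user thus drops from a power of $K$ to $O(\log K\log\log K)$.

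\xhdr{Scope of Results}
The question we answer is our formulation of the problem above, and it concerns prediction. We do not recover the edges or weights of a network, and the deep networks we cover are undirected. Error is averaged over items, so a few individual items may remain hard to predict. Our constants and powers of $\varepsilon$ are large and probably far from the truth. On the other hand, nothing is assumed about smoothness, sparsity, decay of correlations or parametric form, and the first result has no dependence on the number of items.

\section{An Informal Overview of the Argument}

Imagine interviewing a user about randomly chosen items and updating the Bayes prediction after each answer. A standard argument shows that after about $b/\varepsilon$ questions, a $b$-bit summary has little to add. So it is enough to show that the predictions made during such an interview lie near a small subspace.

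The absence of reversals tells us that the updates made around question $t$ are spread thinly: in a single interview, no direction receives much more than $1/t$ of squared movement. This is not yet enough. Different users might be updated in entirely different directions, so that no small subspace serves them all.

To exclude this, we take $r$ users and sort their ratings separately on each item. This yields $r$ synthetic users: the most enthusiastic, the second most enthusiastic, and so on. Affiliation implies that the amounts of information they carry about any one of the original interviews add up to at most $t$ bits. But an interview that moved in directions of its own would stand out against the others, and could be read from many of the synthetic users at once. That would exceed the information available.

\section{A Model of Summaries and Imputation}

\subsection{Ratings and Affiliation}

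A random user is a vector $X\in\{0,1\}^n$ with unknown distribution $\mu$. We write $\vee$, $\wedge$ and $\circ$ for the coordinatewise maximum, minimum and product.

\begin{stmt}\label{aff}
{\em (Affiliation condition.)} For all $x$ and $y$, we have $\mu(x\vee y)\,\mu(x\wedge y)\ge\mu(x)\,\mu(y)$.
\end{stmt}

The condition is also called multivariate total positivity of order two, or the FKG lattice condition \cite{fkg,kr,mw}. Zero probabilities are allowed. The disadvantage condition of \cite{km} is its strict form for two variables, productivity and group membership.

A {\em ferromagnetic Boltzmann machine} is a distribution on binary vectors $z$ proportional to $\exp(\sum_{a<a'}w_{aa'}z_az_{a'}+\sum_a h_az_a)$, with all $w_{aa'}\ge0$ and the $h_a$ arbitrary. It satisfies \rf{aff}, and so does its marginal on any set of visible units, by \rf{closure} below.

\xhdr{Averages over items}
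All inner products and norms are normalized: $\ip xy=\frac1n\sum_u x_uy_u$ and $\|x\|^2=\ip xx$. For a random vector $\xi$, let $\Gamma_\xi$ be the operator $y\mapsto\E[\ip{\xi}{y}\xi]$, whose trace is $\E\|\xi\|^2$. For a positive semidefinite operator, $\tail_k$ denotes the sum of all eigenvalues after the $k$ largest. The variational characterization of principal components reads
\[
\tail_k(\Gamma_\xi)=\min_{\dim V\le k}\E\dist(\xi,V)^2 .
\]
Entropy $H$ and mutual information $I$ use natural logarithms.

\subsection{Summaries and Learners}

For $b\ge1$, a {\em $b$-bit summary} is any random variable $Z$ with $I(X;Z)\le b\ln2$. This includes every variable with at most $2^b$ values, such as the cell of a possibly randomized partition of the users, a latent type, or the answers to $b$ adaptively chosen yes/no questions. The best decoder reports the cell average $\E[X\mid Z]$. Our benchmark is
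\[
D(b)=\inf_Z\ \E\|X-\E[X\mid Z]\|^2 ,
\]
with the infimum taken over all $b$-bit summaries. This is Shannon's distortion-rate function. It allows full knowledge of $\mu$ and unlimited computation.

A {\em learner} is trained on $m$ independent users. It then sees a new user's ratings on $s$ items, drawn uniformly and independently, and outputs a vector $\widetilde X\in[0,1]^n$. Its {\em error} is $\E\|X-\widetilde X\|^2$, where the expectation includes the training data.

\subsection{Main Results}

\xhdr{First Result: Summaries Are Nearly Linear}
Section \ref{sec:first} proves the following.

\begin{stmt}\label{main1}
There is an absolute constant $C$ such that for every affiliated $X$, every $b$-bit summary $Z$, and every integer $k\ge2$, some subspace $V$ of dimension at most $k$ satisfies
\[
\E\dist\big(\E[X\mid Z]-\E X,\ V\big)^2\le C\Big(\frac{b\ln k}{k}\Big)^{1/9}.
\]
Consequently $\tail_k(\Gamma_{X-\E X})\le D(b)+C(b\ln k/k)^{1/9}$.
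\end{stmt}

A converse holds for all distributions. Rounding the top $k$ principal components to a $\sqrt\varepsilon$-net of the unit ball uses at most $k\log_2(3/\sqrt\varepsilon)$ bits and adds at most $\varepsilon$ to the error. For affiliated data, then, the covariance spectrum determines how compressible the data is, up to an additive $\varepsilon$ in error and a factor $\mathrm{poly}(1/\varepsilon)\log(2b)$ in the number of bits.

\xhdr{Second Result: Summaries Can Be Matched Efficiently}
The algorithmic form is proved in Section \ref{sec:second}.

\begin{stmt}\label{main2}
Let $b\ge1$ and $0<\varepsilon\le1$. There is a $k=O(b\,\varepsilon^{-9}\ln(2b/\varepsilon))$ and a polynomial-time learner whose error on every affiliated distribution is at most $D(b)+\varepsilon$. It uses $s=O(k/\varepsilon)$ ratings of the new user, and either of the following training sets:
\begin{itemize}
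\item[(i)] $O(k/\varepsilon^2)$ users with all of their ratings;
\item[(ii)] $O(nk^2\varepsilon^{-2}\ln(2n))$ users, each rating two independent uniformly random items.
\end{itemize}
\end{stmt}

In a latent class model, the same learner recovers the user's underlying preferences.

\begin{stmt}\label{latent}
Suppose $X$ is affiliated and its coordinates are independent given a $b$-bit summary $Z$. Then the learner of \rf{main2} satisfies $\E\|\widetilde X-\E[X\mid Z]\|^2\le\varepsilon+2s/n$.
\end{stmt}

This covers every layered ferromagnetic Boltzmann machine with $b$ units in its first hidden layer, whatever lies above that layer. If $n\ge s/\varepsilon$, we learn the probabilities with which the hidden layer activates the visible units to mean squared error $3\varepsilon$, in time $\mathrm{poly}(n,b,1/\varepsilon)$.

\subsection{A More General Formulation}

All three statements hold, with the same constants, for ratings in $\{0,1/q,\ldots,1\}$ that satisfy \rf{aff}. To see this, replace each $X_u$ by the $q$ bits $\one[X_u\ge j/q]$, $1\le j\le q$. This map is injective and commutes with $\vee$ and $\wedge$, so it preserves affiliation and $I(X;Z)$. Averaging the $q$ bits of each item is a linear map that recovers $X$ and does not increase the normalized norm. Applying it to the subspace for the binary vector gives \rf{main1} for $X$. The other two proofs use only \rf{main1} and the fact that $X\in[0,1]^n$.

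\section{Examples and Basic Phenomena}

\xhdr{Parities}
Let $Z$ be uniform on $\{0,1\}^b$, and let the items be its $n=2^b-1$ nontrivial parities. Then $D(b)=0$. The ratings are pairwise independent, so every eigenvalue of $\Gamma_{X-\E X}$ is $1/(4n)$, and any $k\le n/2$ components leave error at least $1/8$. This is the behavior that \rf{main1} excludes.

\xhdr{Genres}
Divide the items into $b$ equal blocks, and let the user rate each block by one independent fair coin. This distribution is affiliated and has $D(b)=0$. The nonzero eigenvalues are $b$ copies of $1/(4b)$, so $k\le b/2$ components leave error at least $1/8$. Similarly, $s\le b/2$ ratings leave half the blocks unseen, and every learner then has error at least $1/8$. Thus the dependence of $k$ and $s$ on $b$ is optimal up to a logarithm.

\xhdr{A single scale}
Let $Z$ be uniform on $\{0,\ldots,n\}$ and $X_u=\one[Z\ge u]$. The support is a chain, so $X$ is affiliated. The operator $\Gamma_{X-\E X}$ is $1/(n(n+1))$ times the inverse of the tridiagonal matrix with rows $(-1,2,-1)$. That matrix has eigenvalues $4\sin^2(j\pi/(2n+2))$, so the $j$th largest eigenvalue of $\Gamma_{X-\E X}$ is at least $1/(\pi j)^2$. For $n=2k$ we get $\tail_k\ge1/(40k)$, although $\log_2(2k+1)$ bits describe $X$ exactly. A polynomial dependence on $1/\varepsilon$ in the dimension is therefore unavoidable.

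\section{Proof of First Result: Summaries Are Nearly Linear}
\label{sec:first}

We prepare three lemmas. The first says that an interview spreads its updates thinly, the second limits the information in sorted users, and the third shows that one user is hard to single out by second moments. We combine them for one stretch of the interview, and then add up the stretches.

\subsection{A Consequence of the Affiliation Condition}

As in \cite{km}, a {\em cube} is a set obtained by fixing some coordinates and leaving the others free.

\begin{stmt}\label{closure}
Affiliation is preserved by conditioning on a cube, and by deleting or duplicating coordinates. In particular, for every cube $B$ and all items $u,v$,
\[
\E[X_v\mid X\in B,\ X_u=1]\ \ge\ \E[X_v\mid X\in B,\ X_u=0]
\]
whenever both sides are defined.
\end{stmt}

\begin{proof}
Conditioning and duplication are immediate from \rf{aff}. That marginals of affiliated distributions are affiliated is a standard consequence of the four functions theorem \cite{ad,kr}. So the distribution $\nu$ of $(X_u,X_v)$ given $X\in B$ satisfies $\nu(1,1)\nu(0,0)\ge\nu(1,0)\nu(0,1)$, which is the displayed inequality.
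\end{proof}

\xhdr{The interview}
Let $u_1,u_2,\ldots$ be uniform items, independent of each other and of $(X,Z)$, and let $x_i=X_{u_i}$. The {\em transcript} after $i$ questions is $W_i=(u_1,x_1,\ldots,u_i,x_i)$, and the prediction is $P_i=\E[X\mid W_i]$. Write $G_i=(W_{i-1},u_i)$ for what is known just before the $i$th answer, and set
\[
p_i=\Pr[x_i=1\mid G_i],\qquad v_i=p_i(1-p_i),\qquad
c_i=\E[X\mid G_i,x_i=1]-\E[X\mid G_i,x_i=0],
\]
with $c_i=0$ if $v_i=0$. Then
\[
P_i-P_{i-1}=(x_i-p_i)\,c_i .
\]
Conditioning on $G_i$ restricts $\mu$ to a cube, so $c_i\in[0,1]^n$ by \rf{closure}.

For $t$ a power of two, {\em stage $t$} consists of the questions $\lfloor t/2\rfloor<i\le t$. Its total update is $\xi_t=P_t-P_{\lfloor t/2\rfloor}$. Whenever a stage is fixed, sums over $i$ range over its questions.

\begin{stmt}\label{thin}
Fix a stage $t$ and $\kappa>0$. There are vectors $\tilde c_i$, determined by $G_i$ and satisfying $0\le\tilde c_i\le c_i$, such that the vector $\tilde\xi$ and operator $Q$ given by
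\[
\tilde\xi=\sum_i(x_i-p_i)\tilde c_i,\qquad Qy=\sum_i|x_i-p_i|\,\ip{\tilde c_i}{y}\,\tilde c_i
\]
have the following properties: $\E\|\xi_t-\tilde\xi\|^2\le2/(t\kappa)$; $\ \E Q=2\Gamma_{\tilde\xi}$; and $0\preceq Q\preceq2\kappa\,\mathrm{Id}$ for every transcript.
\end{stmt}

\begin{proof}
Let $M=\ip X\one$ be the user's mean rating, and let $m_i=\ip{c_i}\one$. Since martingale increments are orthogonal,
\begin{equation}\label{eq:mean}
\sum_i\E[v_im_i^2]=\E\ip{\xi_t}\one^2\le\E\big(M-\E[M\mid W_{\lfloor t/2\rfloor}]\big)^2\le\frac1{2t}.
\end{equation}
For $t\ge2$, the last step holds because the average of the first $t/2$ answers already estimates $M$ with mean squared error at most $1/(2t)$. For $t=1$ it holds because $M$ has variance at most $1/4$.

Define the {\em load} on item $u$ before question $i$ by $\lambda_i(u)=\sum_{j<i}|x_j-p_j|\,m_j\,c_j(u)$, summing within the stage. Put $\tilde c_i(u)=c_i(u)$ if both $m_i\le\kappa$ and $\lambda_i(u)\le\kappa$, and $\tilde c_i(u)=0$ otherwise.

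The matrix of $Q$ is positive semidefinite and has nonnegative entries. Its row sum at $u$ is at most $\sum_i|x_i-p_i|\,m_i\,\tilde c_i(u)$. If $i$ is the last question with $\tilde c_i(u)>0$, this sum is at most $\lambda_i(u)+m_i\le2\kappa$. Hence $Q\preceq2\kappa\,\mathrm{Id}$. The identity $\E Q=2\Gamma_{\tilde\xi}$ follows from $\E[\,|x_i-p_i|\mid G_i]=2v_i$.

It remains to bound what was discarded. We have
\[
\E\|\xi_t-\tilde\xi\|^2\le\sum_i\E\big[v_i\|c_i\|^2\,\one[m_i>\kappa]\big]
+\frac1n\sum_u\E\Big(\sum_i\one[\lambda_i(u)>\kappa]\,\big(P_i(u)-P_{i-1}(u)\big)\Big)^2 .
\]
When $m_i>\kappa$ we have $\|c_i\|^2\le m_i\le m_i^2/\kappa$, so the first term is at most $1/(2t\kappa)$ by \rf{eq:mean}. Loads never decrease, so the inner sum in the second term telescopes. It has absolute value at most $1$, and it vanishes unless the final load $\lambda_{t+1}(u)$ exceeds $\kappa$. By Markov's inequality and \rf{eq:mean}, the second term is at most
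\[
\frac1{\kappa n}\sum_u\E\lambda_{t+1}(u)=\frac2\kappa\sum_i\E[v_im_i^2]\le\frac1{t\kappa}.\qedhere
\]
\end{proof}

\subsection{A Combinatorial Lemma about Sorted Users}

Let $W$ be a finite-valued variable jointly distributed with $X$. We can sample $X$ given $W=w$ one item at a time. Take $U$ uniform in $(0,1)^n$, and define $F(w,U)\in\{0,1\}^n$ recursively by
\[
F_u=\one[U_u<\theta_u],\qquad\theta_u=\Pr[X_u=1\mid W=w,\ X_{<u}=F_{<u}].
\]
Let $W^1,\ldots,W^r$ be independent copies of $W$, independent of $U$, and let $X^a=F(W^a,U)$. All $r$ users share the same $U$, and each pair $(X^a,W^a)$ is distributed as $(X,W)$. The {\em sorted users} $Y^1,\ldots,Y^r$ are defined by
\[
Y^\ell_u=\one[X^1_u+\cdots+X^r_u\ge\ell].
\]

\begin{stmt}\label{sort}
If $X$ is affiliated, then $\sum_{\ell=1}^rI(W^1;Y^\ell)\le I(X;W)$ for every $r$.
\end{stmt}

The proof uses the sorting form of the four functions theorem \cite{ak,rs}, and the coupling by which Gozlan, Roberto, Samson and Tetali prove that theorem with entropy \cite{grst}.

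\begin{proof}
Bubble sort carries $(X^1,\ldots,X^r)$ to $(Y^1,\ldots,Y^r)$ by a fixed sequence of steps $(x,y)\mapsto(x\vee y,x\wedge y)$. By \rf{aff}, no step decreases the product of the $\mu$-probabilities. Entropy is at most cross-entropy, so
\begin{equation}\label{eq:upper}
\sum_\ell H(Y^\ell)\le-\sum_\ell\E\ln\mu(Y^\ell)\le-\sum_a\E\ln\mu(X^a)=rH(X).
\end{equation}

Write $\mathbf W=(W^1,\ldots,W^r)$. Given $\mathbf W$ and $U_{<u}$, the ratings on earlier items are determined, and so are the thresholds $\theta^1_u,\ldots,\theta^r_u$. The bit $Y^\ell_u$ equals $1$ exactly when $U_u$ is below the $\ell$th largest threshold. With $h$ the binary entropy function, this gives
\begin{equation}\label{eq:lower}
\sum_\ell H(Y^\ell\mid\mathbf W)\ge\sum_u\sum_\ell H(Y^\ell_u\mid\mathbf W,U_{<u})=\sum_u\sum_a\E\,h(\theta^a_u)=rH(X\mid W).
\end{equation}
Subtracting \rf{eq:lower} from \rf{eq:upper} yields $\sum_\ell I(\mathbf W;Y^\ell)\le rI(X;W)$. Finally, the $W^a$ are independent and enter symmetrically, so $I(\mathbf W;Y^\ell)\ge\sum_aI(W^a;Y^\ell)=rI(W^1;Y^\ell)$.
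\end{proof}

\subsection{A Lemma about One User Among Many}

Let $N=X^2+\cdots+X^r$ count the ratings of the other users, and define the indicator vectors $B^\ell=\one[N\ge\ell]$ and $J^\ell=\one[N=\ell-1]$. Then
\begin{equation}\label{eq:split}
Y^\ell=B^\ell+X^1\circ J^\ell .
\end{equation}
The background $B^\ell$ is independent of $W^1$. The second term is not, but we now show that a quadratic form chosen with knowledge of $W^1$ gains little from this. The lemma does not use affiliation.

\begin{stmt}\label{crowd}
Let $A(w)$ be operators with $0\preceq A(w)\preceq\alpha\,\mathrm{Id}$ for all $w$, and $\E A(W)\preceq\beta\,\mathrm{Id}$, where $\alpha>0$. For every integer $R\ge1$ there is an $r\le R$ for which
\[
\Delta_r:=\sum_{\ell=1}^r\E\ip{X^1\circ J^\ell}{A(W^1)(X^1\circ J^\ell)}\le\sqrt{2\alpha\Big(3\beta+\frac{\alpha\ln n}R\Big)} .
\]
\end{stmt}

\begin{proof}
We bound the average of $\Delta_r$ over $r=1,\ldots,R$. It suffices to do so conditionally on $U$, which we now fix and omit from $F$. Write $A=A(W^1)$, and extend the inner product to complex vectors.

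For $\phi\in[-\pi,\pi]$, define unit vectors coordinatewise by $\omega=e^{\ii\phi N}$ and $\omega'=e^{\ii\phi(N+X^1)}$. Since $\omega=\sum_\ell e^{\ii\phi(\ell-1)}J^\ell$, Parseval's identity gives
\[
\Delta_r=\frac1{2\pi}\int_{-\pi}^\pi f_r(\phi)\,d\phi,\qquad f_r(\phi)=\E\ip{X^1\circ\omega}{A(X^1\circ\omega)}\le\alpha .
\]
We also have $(e^{\ii\phi}-1)\,X^1\circ\omega=\omega'-\omega$ and $|e^{\ii\phi}-1|\ge2|\phi|/\pi$. Hence
\begin{equation}\label{eq:freq}
f_r(\phi)\le\frac{\pi^2}{2\phi^2}\big(\E\ip\omega{A\omega}+\E\ip{\omega'}{A\omega'}\big).
\end{equation}
The first expectation is at most $\beta$, because $\omega$ is independent of $W^1$.

For the second, let $\sigma_j$ be the expectation of the orthogonal projection onto the vector $\exp(\ii\phi\sum_{a\le j}F(W^a))$. It is positive semidefinite with trace $1$, so its entropy $S_j=-\tr(\sigma_j\ln\sigma_j)$ lies in $[0,\ln n]$. Let $\sigma^w$ be the expected projection onto $\omega'$ given $W^1=w$. This is $\sigma_{r-1}$ conjugated by the diagonal unitary matrix with entries $e^{\ii\phi F(w)}$, so it has entropy $S_{r-1}$. Its average over $w$ is $\sigma_r$. Therefore
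\[
\E\tr\big[\sigma^{W^1}(\ln\sigma^{W^1}-\ln\sigma_r)\big]=S_r-S_{r-1}.
\]
Apply the trace inequality \rf{trace} from the appendix to $\sigma^w$, $\sigma_r$ and $A(w)/\alpha$, and average over $w$:
\[
\E\ip{\omega'}{A\omega'}=\E\tr(\sigma^{W^1}A)\le\alpha(S_r-S_{r-1})+2\beta .
\]

The entropy differences telescope when we average over $r$. With $\gamma=3\beta+\alpha(\ln n)/R$, inequality \rf{eq:freq} gives
\[
\frac1R\sum_{r=1}^R\Delta_r\le\frac1\pi\int_0^\infty\min\Big\{\alpha,\frac{\pi^2\gamma}{2\phi^2}\Big\}\,d\phi=\sqrt{2\alpha\gamma}.\qedhere
\]
\end{proof}

\subsection{Proof}

We first treat a single stage. Let $L=1+\ln n$.

\begin{stmt}\label{stage}
For every stage $t$ and every $0<\eta\le1$, there is a subspace $V$ of dimension at most $Lt/\eta^8$ with $\E\dist(\xi_t,V)^2\le16\eta$.
\end{stmt}

\begin{proof}
Set
\[
\kappa=\frac1{\eta t},\qquad\rho=\frac{\eta^8}{Lt},\qquad R=\Big\lceil\frac L{\eta^6}\Big\rceil\le\frac{2L}{\eta^6},
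\]
and take $\tilde\xi$ and $Q$ from \rf{thin}. Let $V$ be spanned by the eigenvectors of $\Gamma_{\tilde\xi}$ with eigenvalue above $\rho$. Since $\tr\Gamma_{\tilde\xi}\le\E\|\xi_t\|^2\le1$, we have $\dim V\le1/\rho$. Let $\Pi$ project onto $V^\perp$, and let $A=\Pi Q\Pi$. This is a function of $W_t$, with $0\preceq A\preceq2\kappa\,\mathrm{Id}$ and $\E A\preceq2\rho\,\mathrm{Id}$.

Form the sorted users for $W=W_t$, with the value of $r$ given by \rf{crowd}. From now on, all interview quantities refer to the first transcript $W^1$. We study
\[
\Phi=\sum_{\ell=1}^r\E\ip{\Pi\tilde\xi}{Y^\ell}.
\]

\medskip
{\bf Step 1:} {\em The value of $\Phi$.}
Sorting preserves sums, so $\sum_\ell Y^\ell=\sum_aX^a$. The vector $\tilde\xi$ has mean zero and is independent of $X^a$ for $a\ge2$. It is a function of $W^1$, and it has mean zero even given the first $\lfloor t/2\rfloor$ questions and answers. Hence
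\begin{equation}\label{eq:signal}
\Phi=\E\ip{\Pi\tilde\xi}{X^1}=\E\ip{\Pi\tilde\xi}{P_t}=\E\ip{\Pi\tilde\xi}{\Pi\xi_t}.
\end{equation}

\medskip
{\bf Step 2:} {\em A bound in terms of information.}
Let $g_{i\ell}=\ip{\tilde c_i}{\Pi Y^\ell}$ and $q_{i\ell}=\Pr[x_i=1\mid G_i,Y^\ell]$. Since $g_{i\ell}$ is determined by $(G_i,Y^\ell)$,
\[
\Phi=\sum_{i,\ell}\E[(x_i-p_i)g_{i\ell}]=\sum_{i,\ell}\E[(q_{i\ell}-p_i)g_{i\ell}].
\]
Inequality \rf{coin} from the appendix says that
\[
(q_{i\ell}-p_i)^2\le2\KL(q_{i\ell}\,\|\,p_i)\cdot\E\big[\,|x_i-p_i|\mid G_i,Y^\ell\big].
\]
Now $\E\KL(q_{i\ell}\,\|\,p_i)=I(x_i;Y^\ell\mid G_i)$, and by the chain rule these terms sum over $i$ to at most $I(W^1;Y^\ell)$. By \rf{sort}, their sum over both $i$ and $\ell$ is at most $I(X;W_t)\le t$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:cs}
\Phi^2\le2t\sum_{i,\ell}\E\big[\,|x_i-p_i|\,g_{i\ell}^2\big]=2t\sum_\ell\E\ip{Y^\ell}{AY^\ell}.
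\end{equation}

\medskip
{\bf Step 3:} {\em A bound on the quadratic form.}
Each $B^\ell$ has norm at most $1$ and is independent of $A$, so $\E\ip{B^\ell}{AB^\ell}\le2\rho$. By \rf{eq:split}, and by \rf{crowd} with $\alpha=2\kappa$ and $\beta=2\rho$,
\[
\sum_\ell\E\ip{Y^\ell}{AY^\ell}\le4R\rho+2\Delta_r\le4R\rho+2\sqrt{24\kappa\rho+8\kappa^2L/R}\le\frac{20\eta^2}t .
\]
The last step uses $R\rho\le2\eta^2/t$, together with the fact that $\kappa\rho$ and $\kappa^2L/R$ are both at most $\eta^4/t^2$.

\medskip
By \rf{eq:cs} we now have $\Phi\le7\eta$. Any two vectors satisfy $\|y\|^2\le2\ip y{y'}+\|y-y'\|^2$, so \rf{eq:signal} and \rf{thin} give
\[
\E\|\Pi\xi_t\|^2\le2\Phi+\E\|\xi_t-\tilde\xi\|^2\le14\eta+2\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \rf{main1}]
We add up the stages, pass from the interview to $Z$, and then remove the dependence on $n$.

\medskip
{\bf Step 1:} {\em The whole interview.}
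Let $0<\varepsilon\le1$, and let $T$ be the power of two with $b/\varepsilon\le T<2b/\varepsilon$. For $0\le j\le\log_2T$, apply \rf{stage} to stage $T2^{-j}$ with $\eta=\varepsilon2^{-j/16}$. Let $V$ be the sum of the resulting subspaces, and let $\Pi$ project onto $V^\perp$. Updates from different stages are martingale increments, and they remain so after applying $\Pi$. Thus
\[
\dim V\le\frac{LT}{\varepsilon^8}\sum_j2^{-j/2}\le\frac{8bL}{\varepsilon^9},\qquad
\E\|\Pi(P_T-\E X)\|^2\le16\varepsilon\sum_j2^{-j/16}\le400\varepsilon .
\]
By Jensen's inequality, the second bound also holds for every $P_i$ with $i\le T$.

\medskip
{\bf Step 2:} {\em An arbitrary summary.}
Data processing gives $I(Z;W_T)\le I(Z;X)\le b$. By the chain rule, some $i<T$ has $I(Z;x_{i+1}\mid G_{i+1})\le b/T$. The item $u_{i+1}$ is uniform and independent of $(X,Z,W_i)$, so Pinsker's inequality gives
\[
\E\|\E[X\mid Z,W_i]-P_i\|^2\le\frac b{2T}\le\frac\varepsilon2 .
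\]
Write $\zeta=\E[X\mid Z]-\E X$. By Jensen's inequality,
\[
\E\|\Pi\zeta\|^2\le\E\|\Pi(\E[X\mid Z,W_i]-\E X)\|^2\le\varepsilon+2\,\E\|\Pi(P_i-\E X)\|^2\le801\varepsilon .
\]
Taking $\varepsilon=(8bL/k)^{1/9}$, we obtain
\begin{equation}\label{eq:withlog}
\tail_k(\Gamma_\zeta)\le801\Big(\frac{8b(1+\ln n)}k\Big)^{1/9}.
\end{equation}
If this choice of $\varepsilon$ exceeds $1$, then \rf{eq:withlog} is trivially true.

\medskip
{\bf Step 3:} {\em Sampling the items.}
Regard each coordinate $\zeta_u$ as an element of $L^2(Z)$, of norm at most $1$. The operator $\Lambda=\frac1n\sum_u\zeta_u\otimes\zeta_u$ on $L^2(Z)$ has the same nonzero eigenvalues as $\Gamma_\zeta$. Draw $k^2$ items uniformly with replacement, and let $\Lambda'$ be the corresponding average over these items. Then $\E\Lambda'=\Lambda$, and $\E\|\Lambda'-\Lambda\|_{\rm HS}\le1/k$ in the Hilbert--Schmidt norm.

The sum of the $k$ largest eigenvalues of an operator is its largest trace against a projection of rank at most $k$. Such a projection has Hilbert--Schmidt norm at most $\sqrt k$, so
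\[
\tail_k(\Lambda)\le\tail_k(\Lambda')+\tr(\Lambda-\Lambda')+\sqrt k\,\|\Lambda'-\Lambda\|_{\rm HS}.
\]
For each outcome of the draw, the selected ratings are affiliated by \rf{closure}, and $Z$ is a $b$-bit summary of them. So \rf{eq:withlog} bounds $\tail_k(\Lambda')$, with $k^2$ in place of $n$. Taking expectations,
\[
\tail_k(\Gamma_\zeta)\le801\Big(\frac{8b(1+2\ln k)}k\Big)^{1/9}+\frac1{\sqrt k}\le C\Big(\frac{b\ln k}k\Big)^{1/9}.
\]
This is the first claim.

For the second, let $\Pi$ now project onto the complement of the subspace just obtained. Since $X-\E[X\mid Z]$ has mean zero given $Z$,
\[
\E\|\Pi(X-\E X)\|^2=\E\|\Pi(X-\E[X\mid Z])\|^2+\E\|\Pi\zeta\|^2\le\E\|X-\E[X\mid Z]\|^2+C\Big(\frac{b\ln k}k\Big)^{1/9}.
\]
The left side is at least $\tail_k(\Gamma_{X-\E X})$, and we take the infimum over $Z$.
\end{proof}

\section{Proof of Second Result: Summaries Can Be Matched Efficiently}
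\label{sec:second}

Given \rf{main1}, a familiar spectral procedure suffices; see \cite{afkms}, and \cite{clv,gonen} for learning subspaces from two entries per example. What is new here is the benchmark that it meets.

We use the matrix Bernstein inequality in the following form \cite[Theorem 6.1.1]{tropp}. If $S_1,\ldots,S_m$ are independent symmetric $n\times n$ matrices with mean zero, $\|S_j\|_{\rm op}\le a$ and $\|\sum_j\E S_j^2\|_{\rm op}\le v$, then
\[
\E\Big\|\sum_jS_j\Big\|_{\rm op}\le\sqrt{2v\ln(2n)}+\frac a3\ln(2n).
\]

\begin{proof}[Proof of \rf{main2}]
Write $\Gamma=\Gamma_X$; its matrix has entries $\E[X_uX_v]/n$. Adding $\E X$ to the subspace from \rf{main1} shows that
\[
\tail_k(\Gamma)\le D(b)+\varepsilon/3
\]
for some $k=O(b\,\varepsilon^{-9}\ln(2b/\varepsilon))$ that depends only on $b$ and $\varepsilon$. If $k>n$ we replace it by $n$.

The learner forms a symmetric estimate $\widehat\Gamma$, and computes the projection $\Pi$ onto its top $k$ eigenvectors. Let $\delta$ be the largest value of $|\tr\Pi'(\widehat\Gamma-\Gamma)|$ over projections $\Pi'$ of rank $k$. Since $\Pi$ maximizes $\tr\Pi'\widehat\Gamma$, we have, conditionally on the training data,
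\[
\E\|X-\Pi X\|^2=\tr\Gamma-\tr\Pi\Gamma\le\tail_k(\Gamma)+2\delta .
\]
We check that each training set gives $\E\delta\le\varepsilon/6$.

\medskip
{\bf Case 1:} {\em Complete users.}
Let $\widehat\Gamma$ be the average of the matrices $XX^\top/n$ over the training users. Each has Hilbert--Schmidt norm at most $1$, so $\E\delta\le\sqrt k\,\E\|\widehat\Gamma-\Gamma\|_{\rm HS}\le\sqrt{k/m}$.

\medskip
{\bf Case 2:} {\em Two ratings per user.}
A user who rates items $u$ and $v$ contributes the matrix $K=\frac n2X_uX_v(e_ue_v^\top+e_ve_u^\top)$, where $e_u$ is the $u$th coordinate vector. Let $\widehat\Gamma$ be the average of these contributions. We have $\E K=\Gamma$ and $\|K\|_{\rm op}\le n$, and
\[
\E K^2\preceq\frac{n^2}2\,\E[e_ue_u^\top+e_ve_v^\top]=n\,\mathrm{Id}.
\]
Matrix Bernstein applies with $a=2n/m$ and $v=n/m$. Since $\delta\le k\|\widehat\Gamma-\Gamma\|_{\rm op}$, it suffices to take $m=O(nk^2\varepsilon^{-2}\ln(2n))$.

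\medskip
Given the new user's ratings on items $u_1,\ldots,u_s$, the learner forms $\widehat X=\frac ns\sum_iX_{u_i}e_{u_i}$. It outputs $\Pi\widehat X$ with each coordinate clipped to $[0,1]$; clipping can only reduce the error. Given $X$, the vector $\widehat X$ is an average of $s$ independent unbiased estimates of $X$, each satisfying $\E\|\Pi(nX_ue_u)\|^2\le\tr\Pi=k$. Therefore
\[
\E\|X-\widetilde X\|^2\le\E\|X-\Pi X\|^2+\E\|\Pi(\widehat X-X)\|^2\le D(b)+\frac{2\varepsilon}3+\frac ks ,
\]
and $s=\lceil3k/\varepsilon\rceil$ completes the proof.
\end{proof}

\begin{proof}[Proof of \rf{latent}]
Let $\pi=\E[X\mid Z]$. If item $u$ is not among the $s$ revealed items, then $X_u$ has mean $\pi_u$ given $Z$ and everything the learner has seen. Item $u$ is revealed with probability at most $s/n$, so $|\E\ip{X-\pi}{\pi-\widetilde X}|\le s/n$. Expanding the square,
\[
\E\|X-\widetilde X\|^2\ge\E\|X-\pi\|^2+\E\|\pi-\widetilde X\|^2-2s/n .
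\]
By \rf{main2}, the left side is at most $D(b)+\varepsilon\le\E\|X-\pi\|^2+\varepsilon$.
\end{proof}

\section{The Role of the Affiliation Condition}

One might hope that positive correlation alone would be enough. A strong form of it is {\em association}: any two nondecreasing functions of $X$ have nonnegative covariance. Affiliation implies association \cite{fkg}, and nondecreasing functions of independent variables are always associated \cite{epw}. Association, however, can be destroyed by conditioning on a cube. In this respect it resembles the difference in means that Kleinberg and Mullainathan show to be too weak for their results, and it is too weak for ours.

\begin{stmt}\label{assoc}
Let $b$ be even. Consider any learner, with unlimited computation, that sees $m\le2^b/\sqrt{8b}$ complete training users and $s\le n/2$ ratings of the new user. There is an associated distribution with $D(b)=0$ on which its error is at least $1/(23\sqrt b)$.
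\end{stmt}

\begin{proof}
We use the random middle layer familiar from lower bounds for learning monotone functions \cite{klv}. Let $Z$ be uniform on $\{0,1\}^b$ and $X_u=g_u(Z)$. Here $g_u(z)$ is $0$ if $z$ has fewer than $b/2$ ones, and $1$ if it has more. On the middle layer, all the values $g_u(z)$ are fixed in advance by independent fair coins. Each $g_u$ is nondecreasing, so $X$ is associated for every outcome of the coins. Since $Z$ determines $X$, we have $D(b)=0$.

The middle layer has $\binom b{b/2}\ge2^b/\sqrt{2b}$ points. So with probability at least $1/\sqrt{8b}$, the new user's type lies in this layer and differs from every training type. In that event the unrevealed ratings, which make up at least half of the items, are fair coins independent of all that the learner has seen. Averaged over the choice of the $g_u$, the error is thus at least $\frac18\cdot\frac1{\sqrt{8b}}\ge\frac1{23\sqrt b}$, and some fixed choice attains this bound.
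\end{proof}

Taking $\varepsilon=1/(24\sqrt b)$ and $n=2s$ shows that no guarantee like \rf{main2} can hold under association, with $s$ polynomial in $b/\varepsilon$ and $m$ polynomial in $nb/\varepsilon$. In particular, it is not enough for every rating to increase with every latent trait.

\section{Further Related Work}

Udell and Townsend explain the low rank of large data matrices through the smoothness of a latent variable model \cite{ut}. Smoothness also drives the spectral rates in \cite{chatterjee,xu}, which deteriorate with the latent dimension. Our hypothesis concerns only the order structure of the observed distribution, and the conclusion holds for all summaries. Kleinberg and Sandler compete with a better-informed recommender using pairwise statistics, in a mixture model that is linear by assumption \cite{ks}.

The classical result that autoencoders cannot improve on principal components assumes a linear decoder \cite{bk}, as does the fixed-rate analysis in \cite{bwa}. For arbitrary decoders, bounded mutual information leads to predictors based on about $b/\varepsilon$ observations. Sharan, Kakade, Liang and Valiant develop this for sequences, and give evidence that the exponential cost of learning such predictors is necessary in general \cite{sklv}.

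Pairwise statistics are known to control dependence in some positively dependent or tree-like settings. Newman's inequality bounds the departure of associated variables from independence by their covariances \cite{newman}, which is informative when the covariances are small. For Ising models on trees, including latent trees, pairwise correlations control predictions and the distribution itself \cite{karzand,kddc}. Our results permit both strong dependence and arbitrary graphs.

Several tools in the proof are borrowed. The random interview is the pinning argument of \cite{montanari,rt}, viewed as a martingale in the manner of \cite{ce}. The sources of the sorting inequality and the coupling are noted at \rf{sort}. In \rf{crowd}, the difference $S_r-S_{r-1}$ is Holevo's quantity \cite{holevo}, and we telescope it as in the entropy method for random walks \cite{kv}.

\section{Conclusion}

In general, one bit of a nonlinear summary can double the number of linear dimensions needed to match it. Under affiliation, and at a fixed accuracy, each bit is worth at most a logarithmic number of dimensions. A spectral learner can therefore compete with every short description of the user, including the hidden layer of a ferromagnetic network that it never identifies.

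Some quantitative questions remain. We do not know whether the logarithm in \rf{main1} is necessary; it enters only through the entropy bound in \rf{crowd}. The correct power of $1/\varepsilon$ in the dimension lies between $1$ and $9$. It would also be valuable to extend the results to distributions that violate the affiliation condition mildly, since \rf{assoc} shows only that one natural weakening goes too far.

\appendix

\section{Two Inequalities for Relative Entropy}

Both facts below are standard; we derive them in the forms used above. We write $\KL(q\,\|\,p)$ for the relative entropy between coins of bias $q$ and $p$.

\begin{stmt}\label{coin}
For $p,q\in[0,1]$, we have $(q-p)^2\le2\KL(q\,\|\,p)\,\big(q(1-p)+p(1-q)\big)$.
\end{stmt}

\begin{proof}
Let $a=q(1-p)$, $a'=p(1-q)$ and $B=\sqrt{pq}+\sqrt{(1-p)(1-q)}$. Jensen's inequality gives
\[
\KL(q\,\|\,p)\ge-\ln B^2\ge1-B^2=(\sqrt a-\sqrt{a'})^2 .
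\]
Since $q-p=a-a'$, we have $(q-p)^2=(\sqrt a-\sqrt{a'})^2(\sqrt a+\sqrt{a'})^2\le2\KL(q\,\|\,p)\,(a+a')$.
\end{proof}

\begin{stmt}\label{trace}
Let $\sigma$ and $\tau$ be positive semidefinite matrices of trace $1$, with the range of $\sigma$ contained in that of $\tau$. If $0\preceq A\preceq\mathrm{Id}$, then
\[
\tr(\sigma A)\le\tr\big[\sigma(\ln\sigma-\ln\tau)\big]+2\tr(\tau A).
\]
\end{stmt}

\begin{proof}
We use two facts about Hermitian matrices $B$ and $B'$ \cite{carlen}. The Gibbs variational principle states that $\tr(\sigma B)-\tr(\sigma\ln\sigma)\le\ln\tr e^B$. The Golden--Thompson inequality states that $\tr e^{B+B'}\le\tr(e^Be^{B'})$. Put $\tau'=\tau+\delta\,\mathrm{Id}$ with $\delta>0$. Applying the first fact to $A+\ln\tau'$, and then the second,
\[
\tr(\sigma A)\le\tr\big[\sigma(\ln\sigma-\ln\tau')\big]+\ln\tr(\tau'e^A).
\]
Now let $\delta\to0$, and use $e^A\preceq\mathrm{Id}+2A$ together with $\ln(1+x)\le x$.
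\end{proof}

\end{document}
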